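# A List-Decoding View of Sufficiency in Statistical Privacy

Claude

*Autonomous unpublished manuscript*

**Abstract.** One privacy mechanism is *sufficient* for another if the second can be simulated exactly by postprocessing the first. Kifer and Lin showed that differential privacy typically has many incomparable maximally sufficient mechanisms, so a data publisher who picks one of them gives up the others. How large a privacy budget is needed to avoid this choice? In this paper we determine, up to absolute constant factors, the smallest budget at which one mechanism is sufficient for all $\epsilon$-differentially private mechanisms. The answer holds for every $\epsilon$ and every connected symmetric neighbor relation on a finite input space. Let $L(\eta)$ be the length of the shortest list of inputs that an $\eta$-differentially private mechanism can publish while including the true input with probability $1/2$. The required budget is of the order of the least $\eta$ with $\epsilon\sqrt{L(\eta)}\le\eta$. As consequences, we show that in the high-privacy limit the budget is inflated by the square root of the number of inputs, whatever the neighbor relation, and that it tends to zero uniformly over a family of neighbor relations exactly when the family has subexponential growth.

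## 1 Introduction

A data publisher usually releases sanitized data before knowing who will use them. One analyst would have liked a noisy total, another a noisy test of a hypothesis, and a third a mechanism tuned to an unusual loss function. Each request may be acceptable on its own, but answering all of them independently exhausts any privacy budget.

Kifer and Lin [17] gave a way to compare releases without knowing their users. They order mechanisms by *sufficiency*, the ability of one mechanism to simulate another, and they require every utility measure to respect this order. For differential privacy with an arbitrary symmetric neighbor relation, they describe the maximal elements of the order in terms of connected row graphs. These maximal elements are generally incomparable, so none of them can replace the rest.

Nevertheless, they have common upper bounds outside the privacy definition. Publishing the input is one. How private can such an upper bound be? And which feature of the neighbor relation decides the answer? We call the least privacy parameter of an upper bound the *price of sufficiency*.

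We show that this price is governed by a task that looks much easier than simulating everything: publishing a short list that probably contains the true input. Our first main result extracts such a list from any upper bound. If an $\eta$-differentially private mechanism can simulate all $\epsilon$-differentially private mechanisms, then lists of length $O(\eta^2/\epsilon^2)$ can be published with budget $4\eta$.

Our second main result is the converse. From an $\eta$-differentially private mechanism with lists of length $L$, we build a mechanism with budget $13\eta$ that simulates every $\epsilon$-differentially private mechanism, for $\epsilon$ of order $\eta/\sqrt L$. The simulation is exact on every input. We assume no product structure, symmetry group or bound on dimension, and we lose no logarithmic factors.

Section 2 defines the price of sufficiency and states the characterization. Section 3 applies it to general and to specific neighbor relations. We discuss related work in Section 4 and conclude in Section 5. The longer proofs are in the Appendix.

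## 2 Reasoning About Sufficiency

Let $\mathbb I$ be a finite input space with at least two elements. Let $\mathcal R$ be a symmetric neighbor relation whose graph is connected, and let $d$ be the shortest-path distance in this graph. The results of this section use only that $d$ is a metric, so they also apply to metric differential privacy [5]. We write $B(i,r)$ for a closed ball, and $a\asymp b$ when $a/b$ lies between two positive absolute constants.

Following [17], we view a mechanism $\mathfrak M$ as a matrix. Its *rows* are the functions $\mathfrak M_o=P_{\mathfrak M}(o\mid\cdot)$, which sum to the constant function $1$.

**Definition 2.0.1.** (Differential Privacy [7]). *Let $\mathcal C_\eta$ be the set of functions $x:\mathbb I\to[0,\infty)$ such that $x(i)\le e^{\eta d(i,j)}x(j)$ for all $i,j$. A mechanism is* $\eta$-private *if all its rows lie in $\mathcal C_\eta$.*

The set $\mathcal C_\eta$ is a polyhedral cone. Splitting likelihood functions along its extreme rays shows that every $\eta$-private mechanism is a postprocessing of an $\eta$-private mechanism with finitely many outputs. We therefore take all output spaces to be finite, and we discard zero rows.

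Nonzero members of $\mathcal C_a$ are strictly positive, and their reciprocals lie in $\mathcal C_a$. The product of members of $\mathcal C_a$ and $\mathcal C_b$ lies in $\mathcal C_{a+b}$. Thus, if the functions $y_o\in\mathcal C_a$ are not all zero, the rows $y_o/\sum_{o'}y_{o'}$ form a $2a$-private mechanism, as in the exponential mechanism [20]. We call this step *normalizing*.

**Definition 2.0.2.** (Sufficiency Partial Order [2, 17]). *A mechanism $\mathfrak U$ is* sufficient *for $\mathfrak M$ if $\mathfrak M=\mathcal A\circ\mathfrak U$ for some randomized algorithm $\mathcal A$ that has no access to the input.*

**Definition 2.0.3.** (Price of Sufficiency). *A mechanism is* $\epsilon$-sufficient *if it is sufficient for every $\epsilon$-private mechanism. The* price of sufficiency *$\kappa(\epsilon)$ is the infimum of the $\eta$ for which an $\eta$-private, $\epsilon$-sufficient mechanism exists.*

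An $\epsilon$-sufficient mechanism scores at least as well as every $\epsilon$-private mechanism under every utility measure that satisfies the Axiom of Sufficiency of [17]. It also lets any number of analysts each obtain a sample from an $\epsilon$-private mechanism of their choice. Each sample has exactly the requested distribution, although the samples are correlated with one another. If the analysts pool them, the privacy loss is still at most $\eta$.

### 2.1 Private List Decoding

We now define the quantity that controls $\kappa$.

**Definition 2.1.1.** (List Size). *Let $L(\eta)$ be the least integer $L$ for which some $\eta$-private mechanism outputs sets $S\subseteq\mathbb I$ with $|S|\le L$ and satisfies $P(i\in S\mid i)\ge1/2$ for every input $i$. Define*
$$\lambda(\epsilon)=\inf\{\eta>0:\ \epsilon\sqrt{L(\eta)}\le\eta\}.$$

The function $L$ is nonincreasing and takes values between $1$ and $|\mathbb I|$. The next two theorems relate it to sufficiency in both directions.

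**Theorem 2.1.2.** (Necessary Conditions). *If an $\eta$-private mechanism is sufficient for every $\epsilon$-private mechanism with two outputs, then $L(4\eta)\le144\,\eta^2/\epsilon^2$.*

We prove Theorem 2.1.2 in Appendix A.

**Theorem 2.1.3.** (Sufficient Conditions). *There is an absolute constant $c\in(0,1)$ such that, for every $\eta>0$, some $13\eta$-private mechanism is $\epsilon$-sufficient for $\epsilon=c\eta/\sqrt{L(\eta)}$.*

We prove Theorem 2.1.3 in Appendix B. Together they give our characterization.

**Theorem 2.1.4.** (Price of Sufficiency). *There is an absolute constant $C$ such that, for every finite metric space $(\mathbb I,d)$ with at least two points and every $\epsilon>0$,*
$$\tfrac1{12}\,\lambda(\epsilon)\ \le\ \kappa(\epsilon)\ \le\ C\,\lambda(\epsilon).$$

*Proof.* If an $\eta$-private mechanism is $\epsilon$-sufficient, then $L(12\eta)\le L(4\eta)\le(12\eta/\epsilon)^2$, so $\lambda(\epsilon)\le12\eta$. Conversely, suppose $\epsilon\sqrt{L(\eta)}\le\eta$ and put $\eta'=\eta/c$. Then $c\eta'/\sqrt{L(\eta')}\ge\epsilon$, so Theorem 2.1.3 gives $\kappa(\epsilon)\le13\eta/c$. □

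The square root has an informal explanation. Suppose we publish a random sign for every possible input, biasing the sign of the true input by $\eta$. An analyst can estimate a function of the input by taking a weighted sum of these signs. With a list of $L$ candidates, only $L$ signs need to be summed, and the noise has size $\sqrt L/\eta$. The rows of an $\epsilon$-private mechanism vary at relative rate $\epsilon$. When $\epsilon\sqrt L/\eta$ is small, we can therefore hope to use their estimates as probabilities.

The difficulty is that the list misses the input half of the time, and that a row can vary considerably across a list. Appendix B deals with both problems by decomposing a function into pieces at scales adapted to the local density of the input space.

## 3 Reasoning About Neighbor Relations

In this section we use Theorem 2.1.4 to evaluate the price of sufficiency. All calculations are in Appendix C.

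### 3.1 General Consequences

Let $Z(\eta)=\max_r\sum_i e^{-\eta d(r,i)}$. This measure of volume gives rough bounds on the list size.

**Lemma 3.1.1.** *For every $\eta>0$ we have $L(\eta)\ge Z(\eta)/2$ and $L(4\eta)\le2Z(\eta)^2$.*

**Corollary 3.1.2.** *Let $\Delta$ and $\operatorname{diam}$ denote the maximum degree and the diameter of the neighbor graph.*

1. *We always have $\kappa(\epsilon)\le C\epsilon\sqrt{|\mathbb I|}$. If $\epsilon\sqrt{|\mathbb I|}\le1/\operatorname{diam}$, then $\kappa(\epsilon)\asymp\epsilon\sqrt{|\mathbb I|}$.*
2. *If $\epsilon\ge\Delta^{-1/4}$, then $\kappa(\epsilon)\asymp\epsilon+\ln(2\Delta)$.*
3. *For a family of neighbor graphs, let $V(r)$ be the supremum of the sizes of their balls of radius $r$. Then $\kappa(\epsilon)\to0$ as $\epsilon\to0$, uniformly over the family, if and only if $V$ is finite and $r^{-1}\ln V(r)\to0$ as $r\to\infty$.*

Thus only the number of inputs matters for very small $\epsilon$, and only the largest number of neighbors matters for moderate $\epsilon$. Between these ranges, the price depends on the geometry of the relation.

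### 3.2 Applications

**Example 3.2.1.** (Sums). *Let $\mathbb I=\{0,\dots,nq\}$, where distinct $i,j$ are neighbors if $|i-j|\le q$. This models a sum of $n$ values from $\{0,\dots,q\}$, and $n=1$ gives local differential privacy. For $\epsilon\le1$,*
$$\kappa(\epsilon)\asymp\begin{cases}\min\{\epsilon\sqrt{nq},\ (\epsilon^2q)^{1/3}\}&\text{if }\epsilon^2q\le1,\\ \ln(2\epsilon^2q)&\text{if }\epsilon^2q\ge1.\end{cases}$$

Brenner and Nissim [4] showed that sum queries have no universally optimal mechanism. Example 3.2.1 shows that a larger budget, bounded independently of $n$, overcomes this impossibility.

**Example 3.2.2.** (Entire Databases). *Let $\mathbb I=\{0,1\}^n$, where neighbors differ in one bit. For $\epsilon\ge n^{-1/4}$ we have $\kappa(\epsilon)\asymp\epsilon+\ln(2n)$. For $\epsilon\le2^{-n/4}$,*
$$\kappa(\epsilon)\asymp\sqrt{\frac{\ln(1+n2^n\epsilon^2)}{n}}.$$

This example shows that volume cannot replace list size in Theorem 2.1.4. At $\epsilon=(n2^n)^{-1/2}$ the price has order $n^{-1/2}$. Substituting $Z(\eta)=(1+e^{-\eta})^n$ for $L(\eta)$ would predict $O(n^{-1}\ln n)$.

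## 4 Related Work

The sufficiency order is due to Blackwell [2]. Its use as an axiom for utility, and the study of its maximal elements for general neighbor relations, are due to Kifer and Lin [17].

Earlier work on a single best mechanism keeps the budget fixed. With two inputs, randomized response is sufficient for all private mechanisms [16]. For counts, the geometric mechanism is optimal for users with monotone losses [12, 13], which is weaker than being sufficient. Brenner and Nissim [4] proved impossibility results beyond counts, and Fernandes et al. [11] studied the question for general metrics. Ercan [9, Proposition 28.25] gives a simplex criterion for the existence of a greatest private experiment in a related model.

The closest quantitative result we know in the literature is that of Zhang [22]. For local differential privacy with $K$ states, the best release at the *same* budget is guaranteed a $1/(2^{K-1}-1)$ fraction of the value of information over all tasks. We instead enlarge the budget, require that no user lose anything, and treat every neighbor relation. Correlated releases of one noise mechanism at several privacy levels are studied in [1]. The large price for entire databases is in the spirit of the separation between interactive and noninteractive mechanisms in [7].

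Our proofs borrow several ideas. Encoding an input by biased random signs is standard in local privacy [6, 10]. Partitions of unity at a variable scale, with weights raised to a power to improve their Lipschitz constant, come from Lipschitz extension theory [15, 18]. The minimax step in Appendix A resembles arguments about Property A in coarse geometry [8]. Random-sign inequalities play a similar role in the theory of joint measurability [3]. Appendix C uses a packing argument in the style of [14] and an entropy argument from [19].

## 5 Conclusions

We showed that simulating every differentially private mechanism and privately list decoding the input are the same problem, up to constant factors in the privacy parameters. The result is information-theoretic. The constant in the upper bound is very large, and we make no claim of computational efficiency. We also do not know the corresponding characterization for asymmetric neighbor relations, or for the other concave predicates that the privacy axioms of [17] allow.

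## Appendix A: Characterizing the Price of Sufficiency (necessary conditions)

In this appendix we prove Theorem 2.1.2. Let $\mathfrak U$ be the given $\eta$-private mechanism.

Fix an input $i_0$ and let $x=\frac12e^{-\epsilon d(\cdot,i_0)}$. Then $|x(i)-x(j)|\le(e^{\epsilon d(i,j)}-1)\min\{x(i),x(j)\}$ and $x\le1/2$, so both $x$ and $1-x$ lie in $\mathcal C_\epsilon$. Since $\mathfrak U$ simulates the mechanism with these two rows, $x\in\mathcal C_\eta$. Hence $\epsilon\le\eta$. Replacing $d$ by $\eta d$ and $\epsilon$ by $\epsilon/\eta$, we may assume $\eta=1$ and $\epsilon\le1$.

**Step 1: test mechanisms.** Let $\nu(i)\ne i$ be a point nearest to $i$, and put $\delta_i=\min\{1,d(i,\nu(i))\}$. For $\sigma\in\{\pm1\}^{\mathbb I}$ define $g_\sigma(i)=\sigma_i\delta_i/2$. This function is $1$-Lipschitz and bounded by $1/2$, so the rows $\frac12(1\pm\epsilon g_\sigma/2)$ form an $\epsilon$-private mechanism. Subtracting the simulations of these two rows gives numbers $h_\sigma(o)\in[-1,1]$ with
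$$\sum_oh_\sigma(o)\,\mathfrak U_o=\epsilon g_\sigma/2 .$$

Define $D_if=(f(i)-f(\nu(i)))/\delta_i$ if $d(i,\nu(i))\le1$, and $D_if=f(i)$ otherwise. Then $|D_ix|\le2x(i)$ for all $x\in\mathcal C_1$. For uniformly random $\sigma$ we have $\mathbb E[\sigma_iD_ig_\sigma]=1/2$. Thus, for any nonzero $w:\mathbb I\to[0,\infty)$,
$$\frac\epsilon4\|w\|_1=\mathbb E\sum_oh_\sigma(o)\sum_i\sigma_iw(i)D_i\mathfrak U_o\le\sum_o\mathbb E\Big|\sum_i\sigma_iw(i)D_i\mathfrak U_o\Big|\le2\sum_o\|w\,\mathfrak U_o\|_2 .$$
Since $\|w\|_1=\sum_o\|w\,\mathfrak U_o\|_1$, some $v=w\,\mathfrak U_o$ satisfies $\|v\|_1\le(8/\epsilon)\|v\|_2$.

**Step 2: a list for each prior.** Let $L=\lceil128/\epsilon^2\rceil\le144/\epsilon^2$, and let $S$ index the $\min\{L,|\mathbb I|\}$ largest entries of $v$. Every other entry is at most $\|v\|_1/L$, so
$$\sum_{i\notin S}v(i)^2\le\|v\|_1^2/L\le\tfrac12\|v\|_2^2 .$$
Now take $w=\sqrt\pi$, where $\pi$ is a probability distribution on $\mathbb I$. We find that for every $\pi$ there is a pair $(o,S)$ with $|S|\le L$ and
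$$\sum_i\pi(i)\,\mathfrak U_o(i)^2\big(\mathbf 1_S(i)-\tfrac12\big)\ge0 .$$

**Step 3: a list mechanism.** By the minimax theorem for finite games, there is a probability vector $(a_{o,S})$ such that $\sum_{o,S}a_{o,S}\,\mathfrak U_o(i)^2(\mathbf 1_S(i)-\frac12)\ge0$ for every $i$. The functions $y_S=\sum_oa_{o,S}\,\mathfrak U_o^2$ lie in $\mathcal C_2$ and are not all zero. Normalizing them gives a $4$-private mechanism with $P(i\in S\mid i)\ge1/2$ for all $i$. □

## Appendix B: Characterizing the Price of Sufficiency (sufficient conditions)

In this appendix we prove Theorem 2.1.3. Rescale $d$ so that $\eta=1$. Let $L=\max\{L(1),L_0\}$, where $L_0$ is a large absolute constant; this affects only the value of $c$. Fix a $1$-private mechanism $\Lambda$ whose outputs are nonempty sets $S$ with $|S|\le L$ and $P(i\in S\mid i)\ge1/2$. The letter $C$ denotes absolute constants that may change from line to line.

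For a function on any subset of $\mathbb I$, write $\|f\|_{BL}=\max\{\|f\|_\infty,\operatorname{Lip}f\}$. Put $\ell=4\ln L$ and
$$\mathcal F=\{f:\mathbb I\to\mathbb R\ :\ \operatorname{Lip}f\le1,\ \|f\|_\infty\le\ell\}.$$

We say that a set $\mathcal G$ of functions has *cost at most* $\gamma$ if there is a single $9$-private mechanism $\mathfrak W$ such that every $g\in\mathcal G$ equals $\sum_oh(o)\mathfrak W_o$ for some $h$ with $\|h\|_\infty\le\gamma$. In other words, each $g$ has an unbiased estimator bounded by $\gamma$.

Costs scale linearly, and they are subadditive. Indeed, suppose finitely many sets $\mathcal G_k$ have costs at most $\gamma_k$. Run the $k$th mechanism with probability proportional to $\gamma_k$, report $k$, and divide the $k$th estimator by that probability. This shows that the sumset $\sum_k\mathcal G_k$ has cost at most $\sum_k\gamma_k$.

**Proposition B.0.1.** *The set $\mathcal F$ has cost at most $C_0\sqrt L$, where $C_0\ge1$ is an absolute constant.*

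We prove the proposition in Sections B.1–B.3 and deduce the theorem in Section B.4. We use three classical facts.

- Khintchine's inequality [21]: $\mathbb E|\langle\sigma,u\rangle|\ge\|u\|_2/\sqrt2$ for uniformly random signs $\sigma$.
- McShane's extension theorem, followed by truncation: a real function on a subset of a metric space extends to the whole space with the same $\|\cdot\|_{BL}$.
- Auerbach's lemma: a finite-dimensional normed space has a basis of unit vectors in which every coordinate of a vector is bounded in absolute value by its norm.

### B.1 Estimation by Random Signs

A *$(K,D)$-system* is a finite family of functions $\psi_a$ with centers $z_a$, such that $\psi_a$ vanishes outside $B(z_a,D)$ and
$$\Big\|\sum_ac_a\psi_a\Big\|_{BL}\le K\max_a|c_a|\quad\text{for all real }c_a .$$
Its *operator* is $\Psi v=\sum_av(z_a)\psi_a$.

**Lemma B.1.1.** *Fix a $(K,D)$-system on $\mathbb I$, a $4$-private mechanism with rows $\Gamma_S$, and a finite set of labels $y$. Suppose the numbers $u_{S,y,a}$ satisfy $\sum_y|u_{S,y,a}|\le\Gamma_S(z_a)$ for all $S$ and $a$. Then the set of functions*
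$$\sum_{S,y,a}b_{S,y}\,u_{S,y,a}\,\psi_a,\qquad\text{where }\sum_yb_{S,y}^2\le1\text{ for every }S,$$
*has cost at most $CKe^{4D}$.*

*Proof.* Let $m$ be the number of labels and put $K'=Ke^{4(D+1)}$. For $\sigma\in\{\pm1\}^m$ let $\xi_{S,\sigma}=\sum_{y,a}\sigma_yu_{S,y,a}\psi_a$.

Fix an input $i$. On $B(i,1)$, only the indices $a$ with $d(z_a,i)\le D+1$ contribute to $\xi_{S,\sigma}$. Their coefficients have absolute value at most $e^{4(D+1)}\Gamma_S(i)$. Hence, whenever $d(i,j)\le1$,
$$|\xi_{S,\sigma}(i)|\le K'\Gamma_S(i),\qquad|\xi_{S,\sigma}(i)-\xi_{S,\sigma}(j)|\le K'\Gamma_S(i)\,d(i,j).$$

Define $\mathfrak W_{S,\sigma}=2^{-m}\big(\Gamma_S+\xi_{S,\sigma}/(2K')\big)$. These rows sum to $1$, and each lies between $\frac12$ and $\frac32$ times $2^{-m}\Gamma_S$. Write $\delta=d(i,j)$. If $\delta\ge1$, the ratio $\mathfrak W_{S,\sigma}(j)/\mathfrak W_{S,\sigma}(i)$ is at most $3e^{4\delta}\le e^{9\delta}$. If $\delta\le1$, it is at most $1+2(e^{4\delta}-1)+\delta\le e^{9\delta}$. So $\mathfrak W$ is $9$-private, and it does not depend on $b$.

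By Khintchine's inequality, the linear functional $\langle\sigma,u\rangle\mapsto\langle b_S,u\rangle$ has norm at most $\sqrt2$ on the linear functions in $L^1(\{\pm1\}^m)$. Extend it by the Hahn–Banach theorem and take the odd part of the representing function. This gives $h_S$ with $\|h_S\|_\infty\le\sqrt2$, $\mathbb Eh_S=0$ and $\mathbb E[h_S(\sigma)\sigma_y]=b_{S,y}$. Then $\sum_{S,\sigma}2K'h_S(\sigma)\mathfrak W_{S,\sigma}$ is the required function. □

The first application says that a system is cheap if each center represents many inputs.

**Lemma B.1.2.** *Suppose that in a $(K,D)$-system on $\mathbb I$ each center is used at most $p$ times. Suppose also that the distinct centers $z$ own pairwise disjoint sets $O_z\subseteq B(z,D)$, each of size $V$. Then $\{\sum_ac_a\psi_a:|c_a|\le1\}$ has cost at most $CKe^{5D}\sqrt{pL/V}$.*

*Proof.* Let $\theta_z(S)=|S\cap O_z|/V$ and $\omega_z=\sum_S\Lambda_S(z)\theta_z(S)$. On input $z$, each point of $O_z$ is listed with probability at least $e^{-D}/2$, so $\omega_z\ge e^{-D}/2$.

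Use the indices $a$ as labels and set
$$u_{S,y,a}=\Lambda_S(z_a)\mathbf 1[y=a],\qquad b_{S,a}=c_a\theta_{z_a}(S)/\omega_{z_a}.$$
The resulting coefficient of $\psi_a$ is exactly $c_a$. Moreover $\sum_ab_{S,a}^2\le4e^{2D}p\sum_z\theta_z(S)\le4e^{2D}pL/V$. Now apply Lemma B.1.1 with $\Gamma=\Lambda$. □

### B.2 Large Scales

The second application uses shorter lists that only come close to the input.

**Lemma B.2.1.** *There are linear operators $Q_t$ on $\mathbb R^{\mathbb I}$, for $t\ge1$, with the following properties.*

*(i) $\|f-Q_tf\|_\infty\le4t$ for all $f\in\mathcal F$.*

*(ii) If $\Psi$ is the operator of a $(K,D)$-system and $t\ge20D$, then $\Psi Q_t\mathcal F$ has cost at most $CKe^{-t/4}\sqrt L$.*

*Proof.* For $t>\ln L$ put $Q_t=0$. Then (i) holds because $\ell<4t$.

For $t\le\ln L$, split the output of $\Lambda$ into $\lceil e^t\rceil$ possibly empty parts of size at most $2Le^{-t}$, and select a part $T$ uniformly. This is a $1$-private mechanism $\Lambda'$ with $P(i\in T\mid i)\ge e^{-t}/4$.

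For nonempty $T$, the functions $\Lambda'_T\,e^{-d(\cdot,T)}$ lie in $\mathcal C_2$, and their sum is at least $e^{-t}/4$ everywhere. Normalizing them gives a $4$-private mechanism $\Gamma$. Under $\Gamma$,
$$\alpha(i):=P\big(d(i,T)\le4t\mid i\big)\ge1-4e^{-3t}\ge1/2 .$$
Let $n(i,T)$ be a point of $T$ nearest to $i$. Define $Q_tf(i)$ as the expectation of $f(n(i,T))$ under $\Gamma$ on input $i$, conditioned on $d(i,T)\le4t$. Thus $Q_tf(i)$ is a weighted average of $f$ over $B(i,4t)$, which proves (i).

For (ii), we first claim that for every $(K,D)$-system and every $t\ge1$,
$$\{\Psi Q_tv:\|v\|_\infty\le1\}\ \text{ has cost at most }\ CKe^{4D-t/2}\sqrt L.\tag{1}$$
This is trivial for $t>\ln L$. Otherwise it follows from Lemma B.1.1 with labels $y\in\mathbb I$ and
$$u_{T,y,a}=\frac{\Gamma_T(z_a)}{2\alpha(z_a)}\,\mathbf 1\big[n(z_a,T)=y,\ d(z_a,T)\le4t\big],\qquad b_{T,y}=2v(y)\mathbf 1[y\in T],$$
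since $\sum_yb_{T,y}^2\le8Le^{-t}$.

Next, note that $\Psi Q_t$ is the operator of a $(K,D+4t)$-system, namely the functions $\Psi Q_t\mathbf 1_y$ with centers $y$. Now suppose $t\ge20D$ and put $t_j=100^jt$. By induction, $\Psi_j=\Psi Q_{t_0}\cdots Q_{t_{j-1}}$ is the operator of a $(K,t_j/20)$-system. For $f\in\mathcal F$ we have the telescoping sum
$$\Psi Q_tf=\sum_{j\ge0}\Psi_jQ_{t_j}\big(f-Q_{t_{j+1}}f\big),$$
whose terms vanish once $t_j>\ln L$. By (i) and (1), the set of possible $j$th terms has cost at most $CKt_je^{-3t_j/10}\sqrt L$. These costs sum to at most $CKe^{-t/4}\sqrt L$. □

### B.3 Small Scales

The next lemma removes all but a $1/s$ fraction of the points while increasing norms by only $O(s^{1/4})$. By Lemma B.1.2, the removal saves a factor of order $\sqrt s$. This gap is what lets us avoid logarithmic losses.

Fix an integer $s$ so large that $J=1000s^{1/4}$ satisfies $Je^{15}/\sqrt s\le1/2$. Both $s$ and $J$ are absolute constants.

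**Lemma B.3.1.** *For every nonempty $Y\subseteq\mathbb I$ there are a possibly empty set $Y'\subseteq Y$, linear maps $P:\mathbb R^{Y'}\to\mathbb R^Y$ and $N:\mathbb R^Y\to\mathbb R^Y$, and a $(2s^2,1)$-system $(e_a)$ on $Y$ with at most $s$ functions per center, such that:*

*(i) The points $z\in Y'$ own pairwise disjoint $s$-element subsets of $Y\cap B(z,1)$.*

*(ii) $\|Pg\|_{BL}\le J\|g\|_{BL}$ and $\|Nv\|_{BL}\le J\|v\|_\infty$. The value $Pg(y)$ depends only on $g$ within distance $3$ of $y$, and $Nv(y)$ depends only on $v$ within distance $1$ of $y$.*

*(iii) For $f\in\mathcal F$ and $t\ge1$, there are coefficients $|c_a|\le2J^2t$ with*
$$f|_Y=P(f|_{Y'})+N\big((Q_tf)|_Y\big)+\sum_ac_ae_a .$$

*Proof.* All balls in this proof are taken in $Y$.

**Step 1: the subset.** Let $\rho(y)$ be the smaller of $1$ and the least $r$ with $|B(y,r)|\ge s$. If no such $r$ exists, let $\rho(y)=1$. The function $\rho$ is positive and $1$-Lipschitz. Fewer than $s$ points lie at distance strictly less than $\rho(y)$ from $y$.

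Call $y$ *heavy* if $\rho(y)<1$, and *light* otherwise. Scan the heavy points in order of increasing $\rho$, and put $y$ in $Y'$ if $B(y,\rho(y))$ is disjoint from the balls already chosen. This gives (i). It also gives each heavy $y$ a point $\pi(y)\in Y'$ with $d(y,\pi(y))\le2\rho(y)$.

**Step 2: a smoothing kernel.** Define
$$\phi_y(z)=\Big(1-\frac{4d(y,z)}{\rho(y)}\Big)_+,\qquad\Phi(y,z)=\frac{\phi_y(z)^4}{\|\phi_y\|_4^4},\qquad\Phi u(y)=\sum_z\Phi(y,z)u(z).$$
If $\Phi(y,z)>0$, then $d(y,z)<\rho(y)/4$. In that case $\rho(z)$ lies between $\frac34\rho(y)$ and $\frac54\rho(y)$, so $d(y,z)<\rho(z)$. Hence every row and every column of $\Phi$ has fewer than $s$ nonzero entries. We claim that
$$\sum_z|\Phi(y,z)-\Phi(y',z)|\le100s^{1/4}\,\frac{d(y,y')}{\rho(y)}.\tag{2}$$

Write $\delta=d(y,y')/\rho(y)$. We have $1-\phi_y(z)=\min\{4d(y,z),\rho(y)\}/\rho(y)$, where the numerator is $4$-Lipschitz in $y$ and does not exceed the denominator. So $|\phi_y(z)-\phi_{y'}(z)|\le5\delta$, and therefore $\|\phi_y-\phi_{y'}\|_4\le5\delta(2s)^{1/4}$.

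Since $\|\phi_y\|_4\ge\phi_y(y)=1$, the unit vectors $\beta=\phi_y/\|\phi_y\|_4$ and $\beta'=\phi_{y'}/\|\phi_{y'}\|_4$ satisfy $\|\beta-\beta'\|_4\le10\delta(2s)^{1/4}$. Hölder's inequality gives
$$\sum_z|\beta^4-\beta'^4|\le4\sum_z(\beta^3+\beta'^3)|\beta-\beta'|\le8\|\beta-\beta'\|_4,$$
and (2) follows.

**Step 3: the effect of smoothing.** Suppose $\operatorname{Lip}f\le1$ and $|u-f|\le\tau\rho$ on $Y$, where $\tau\ge1$. We claim that
$$|\Phi u-f|\le2\tau\rho,\qquad\operatorname{Lip}(\Phi u)\le300\,\tau s^{1/4}.\tag{3}$$
If $\Phi(y,z)>0$, then $|u(z)-f(y)|\le\frac54\tau\rho(y)+\frac14\rho(y)\le2\tau\rho(y)$. This gives the first bound.

For the second, take $y,y'$ with $\rho(y')\le\rho(y)$. If $d(y,y')\ge\rho(y)$, the first bound gives $|\Phi u(y)-\Phi u(y')|\le5\tau d(y,y')$. Otherwise write
$$\Phi u(y)-\Phi u(y')=\sum_z\big(\Phi(y,z)-\Phi(y',z)\big)\big(u(z)-f(y)\big).$$
In each nonzero term the last factor has absolute value at most $3\tau\rho(y)$, so (2) finishes the claim.

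**Step 4: the maps.** Let $Pg=\Phi u$, where $u=g\circ\pi$ on heavy points and $u=0$ on light points. Let $Nv=\Phi(v\mathbf 1_{\rm light})$. The locality statements in (ii) are immediate, and $P=0$ if $Y'$ is empty.

If $\|g\|_{BL}\le1$, extend $g$ to $f$ on $Y$ with $\|f\|_{BL}\le1$. Then $|u-f|\le2\rho$, because $\rho=1$ at light points. So (3) gives $\|Pg\|_{BL}\le J$. The bound for $N$ follows from (3) with $f=0$.

**Step 5: the remainder.** For $z\in Y$, consider the functions on $Y$ that are supported in $\{y:\Phi(y,z)>0\}$, with the norm $\|\cdot\|_{BL}$. This space has dimension less than $s$. Choose an Auerbach basis for it and give its members the center $z$. Let $(e_a)$ consist of all these bases. Fewer than $s^2$ of the $e_a$ are nonzero at any one point, so they form a $(2s^2,1)$-system.

Given $f\in\mathcal F$, put $h=f|_Y-P(f|_{Y'})-N((Q_tf)|_Y)$. Then $h=f-\Phi u$, where $u=f\circ\pi$ on heavy points and $u=Q_tf$ on light points. By Lemma B.2.1(i), we can apply (3) with $\tau=4t$. It gives $|h|\le2Jt\rho$ and $\operatorname{Lip}h\le2Jt$.

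Now write $h=\sum_z\Phi(\cdot,z)h$. For each summand, (2) gives
$$|\Phi(y,z)h(y)-\Phi(y',z)h(y')|\le|\Phi(y,z)-\Phi(y',z)|\,|h(y)|+|h(y)-h(y')|\le2J^2t\,d(y,y').$$
So each summand has $BL$ norm at most $2J^2t$. Expanding it in its Auerbach basis proves (iii). □

*Proof of Proposition B.0.1.* Let $Y_0=\mathbb I$ and $Y_{k+1}=Y_k'$, stopping when the set is empty. Let $P_k$, $N_k$ and $(e^k_a)$ be the objects that Lemma B.3.1 provides for $Y_k$. By induction on (i), the points $z\in Y_k$ own disjoint subsets of $B(z,k)\subseteq\mathbb I$ of size $s^k$.

Put $T_k=P_0\cdots P_{k-1}$, with $T_0$ the identity. This map increases $BL$ norms by a factor of at most $J^k$, and it increases the radius of a support by at most $3k$. Apply (iii) at level $k$ with $t=t_k:=60(k+1)\ln J$. Telescoping gives, for every $f\in\mathcal F$,
$$f=\sum_k\sum_ac^k_a\,T_ke^k_a\ +\ \sum_kT_kN_k\big((Q_{t_k}f)|_{Y_k}\big),\qquad|c_a^k|\le2J^2t_k .$$

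The functions $T_ke_a^k$ form a $(2s^2J^k,3k+1)$-system with centers in $Y_k$. By Lemma B.1.2 with $p=s$ and $V=s^k$, level $k$ of the first sum has cost at most
$$C\,t_k\big(Je^{15}/\sqrt s\big)^k\sqrt L\le C(k+1)2^{-k}\sqrt L .$$

The functions $T_kN_k\mathbf 1_z$, for $z\in Y_k$, form a $(J^{k+1},3k+1)$-system, and $t_k\ge20(3k+1)$. By Lemma B.2.1(ii), level $k$ of the second sum has cost at most $CJ^{k+1}e^{-t_k/4}\sqrt L\le C2^{-k}\sqrt L$. Summing over $k$ proves the proposition. □

### B.4 From Estimators to Exact Simulation

*Proof of Theorem 2.1.3.* Let $\mathfrak W$ be the $9$-private mechanism given by Proposition B.0.1. Set $\epsilon=1/(80C_0\sqrt L)$, so that $\epsilon\le1/2$ and $2\ell\epsilon\le1$.

**Step 1: the mechanism.** Selecting a uniform element $r$ of the list $S$ is $1$-private, and it returns the true input with probability at least $1/(2L)$. Multiply row $r$ by $e^{-d(\cdot,r)}$ and normalize. This gives a $4$-private mechanism with rows $G_r$, for $r\in\mathbb I$, such that $\sum_rG_r(i)e^{d(i,r)}\le2L$. In particular,
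$$\sum_{r:\ d(i,r)\ge\ell-1}G_r(i)\,e^{d(i,r)/2}\le2Le^{-(\ell-1)/2}\le4/L .\tag{4}$$
Let $\mathfrak U$ run $G$ and $\mathfrak W$ independently and publish both outputs. It is $13$-private.

**Step 2: an operator close to the identity.** Let $\chi_r(i)=\min\{1,(2-d(i,r)/\ell)_+\}$. For any function $f$, define
$$f_r=\chi_r\cdot\big(f-f(r)\big),\qquad Ef=\sum_rG_r\cdot\big(f(r)+f_r\big).$$
The operator $E$ is linear and $E1=1$. For nonzero $x\in\mathcal C_\epsilon$, let $\|f\|_x$ be the least $\gamma$ such that, for all $i,j$,
$$|f(i)|\le\gamma\,x(i),\qquad|f(i)-f(j)|\le\gamma\,x(i)\big(e^{\epsilon d(i,j)}-1\big).$$
This is a norm, and $\|x\|_x=1$. We claim that $\|f-Ef\|_x\le\frac13\|f\|_x$.

Let $\|f\|_x\le1$ and write
$$g=f-Ef=\sum_rG_r\cdot(1-\chi_r)\cdot\big(f-f(r)\big).$$
By convexity, $|f(i)-f(r)|\le2\epsilon x(i)e^{d(i,r)/2}$. So (4) gives $|g(i)|\le8\epsilon x(i)/L$.

Put $\delta=d(i,j)$. If $\delta\ge1$, it follows that
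$$|g(i)-g(j)|\le\frac{8\epsilon}Lx(i)(1+e^{\epsilon\delta})\le\frac{24}Lx(i)(e^{\epsilon\delta}-1).$$
If $\delta\le1$, only the $r$ with $d(i,r)\ge\ell-1$ contribute to $g(i)$ or $g(j)$. Between $i$ and $j$, the three factors in the $r$th term change by at most $e^4\delta G_r(i)$, $\delta$ and $2\epsilon\delta x(i)$ respectively. The term therefore changes by at most $C\epsilon\delta x(i)G_r(i)e^{d(i,r)/2}$, and (4) gives $|g(i)-g(j)|\le C\epsilon\delta x(i)/L$.

Thus $\|g\|_x\le C/L$, which proves the claim when $L_0$ is large enough. By the Neumann series, $E$ is invertible and $f=E^{-1}x$ satisfies $\|f-x\|_x\le1/2$. In particular,
$$f\ge x/2,\qquad\|f\|_x\le3/2 .\tag{5}$$

**Step 3: estimating the local parts.** Keep $f=E^{-1}x$. For $i\in B(r,2\ell)$, the bounds (5) and $2\ell\epsilon\le1$ give $|f(i)-f(r)|\le6\epsilon\ell\,x(r)$. If $j$ is also in this ball, they give $|f(i)-f(j)|\le14\epsilon\,x(r)d(i,j)$. The function $\chi_r$ is $(1/\ell)$-Lipschitz and vanishes outside the ball. Hence
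$$f_r\in20\epsilon\,x(r)\mathcal F\subseteq40\epsilon f(r)\mathcal F .$$
By Proposition B.0.1 and the choice of $\epsilon$, there is a function $h_r$ with
$$\sum_oh_r(o)\mathfrak W_o=f_r,\qquad\|h_r\|_\infty\le f(r)/2 .\tag{6}$$

**Step 4: the postprocessing algorithm.** Let $\mathfrak M$ be any $\epsilon$-private mechanism, with rows $x^y$. Put $f^y=E^{-1}x^y$ and choose $h^y_r$ as in (6). Since $E1=1$, we have $\sum_yf^y=1$, and so $\sum_yf^y_r=0$ for every $r$. Define
$$P_{\mathcal A}(y\mid r,o)=f^y(r)+h^y_r(o)-f^y(r)\sum_{y'}h_r^{y'}(o).$$
These numbers sum to $1$ over $y$. They are nonnegative, because (6) bounds each of the last two terms by $f^y(r)/2$ in absolute value. Finally, row $y$ of $\mathcal A\circ\mathfrak U$ is
$$\sum_{r,o}P_{\mathcal A}(y\mid r,o)\,G_r\,\mathfrak W_o=\sum_rG_r\cdot\big(f^y(r)+f^y_r\big)=Ef^y=x^y .$$
Thus $\mathcal A\circ\mathfrak U=\mathfrak M$, and $\mathfrak U$ is $\epsilon$-sufficient. □

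## Appendix C: Computing List Sizes

By Theorem 2.1.4 it is enough to estimate $\lambda$. Call $\eta$ *feasible* if $\epsilon^2L(\eta)\le\eta^2$. Since $L$ is nonincreasing,
$$\lambda(\epsilon)\le\max\{\eta,\ \epsilon\sqrt{L(\eta)}\}\quad\text{for every }\eta>0.\tag{7}$$

*Proof of Lemma 3.1.1.* On input $r$, a list mechanism includes $i$ with probability at least $\frac12e^{-\eta d(r,i)}$. Summing over $i$ gives the first bound.

For the second, on input $i$ select $r$ with probability proportional to $e^{-2\eta d(i,r)}$. Output $B(r,R)$, where $e^{\eta R}=2Z(\eta)$. This mechanism is $4\eta$-private, and it misses $i$ with probability at most $e^{-\eta R}Z(\eta)=1/2$. The ball has at most $e^{\eta R}Z(\eta)=2Z(\eta)^2$ points. □

*Proof of Corollary 3.1.2.* For Item 1, use $L\le|\mathbb I|$, together with $L(\eta)\ge|\mathbb I|/(2e)$ for $\eta\le1/\operatorname{diam}$.

For Item 2, we have $Z(\ln2\Delta)\le2$, so $L(4\ln2\Delta)\le8$ and (7) gives the upper bound. In the other direction, $L(\eta)\ge\Delta e^{-\eta}/2$. So every feasible $\eta$ satisfies $\eta\ge\epsilon$ and
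$$\epsilon^2\Delta\le2\eta^2e^\eta .\tag{8}$$
Since $\epsilon^2\Delta\ge\sqrt\Delta$, this forces $\eta=\Omega(\ln2\Delta)$.

For Item 3, $\lambda(\epsilon)$ tends to zero uniformly if and only if $L(\eta)$ is bounded over the family for each $\eta>0$. By Lemma 3.1.1, this holds if and only if each $Z(\eta)$ is bounded. The inequalities $|B(i,r)|\le e^{\eta r}Z(\eta)$ and $Z(\eta)\le\sum_{r=0}^\infty V(r)e^{-\eta r}$ show that this is equivalent to subexponential growth. □

*Proof for Example 3.2.1.* Let $\eta\le1$. Add integer noise $k$ with probability proportional to $e^{-\eta|k|/q}$, and list the inputs that differ from the result by at most $3q/\eta$. This succeeds with probability at least $1-2e^{-3}>0.9$, so $L(\eta)\le7q/\eta$. Together with $L\le nq+1$ and Lemma 3.1.1, this gives $L(\eta)\asymp q\min\{n,1/\eta\}$ for $\eta\le1$. The case $\epsilon^2q\le1$ follows.

If $\epsilon^2q\ge1$, the lower bound follows from (8), since $\Delta\ge q$. For the upper bound, let $m=\lceil\epsilon^2q\rceil$ and take the list above with $\eta=1$. Independently report the input modulo $m$ by randomized response, correct with probability at least $3/4$, and keep only the listed inputs with that residue. This shows $L(1+\ln3m)\le7q/m+1\le8/\epsilon^2$. Now apply (7). □

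*Proof for Example 3.2.2.* The first statement is Item 2 of Corollary 3.1.2. For the second, put $\tau=\tanh(\eta/2)$. We claim that
$$\tfrac14\,2^ne^{-n\eta^2/2}\le L(\eta)\le e^2\,2^ne^{-n\tau^2/2}.\tag{9}$$

For the upper bound, flip each bit with probability $p=(1-\tau)/2$ and output the Hamming ball of radius $\lceil np\rceil$ around the result. This radius is at least the median number of flips. Hoeffding's inequality bounds the size of the ball by $2^n\exp(-2(n\tau/2-1)_+^2/n)$, which is at most the right side of (9).

For the lower bound, let the input be uniform. Given the list and any previous bits, the odds of the next bit lie in $[e^{-\eta},e^\eta]$. By the chain rule, the mutual information between the input and the list is at most $n\tau^2\le n\eta^2/4$. By Fano's inequality for lists, it is at least $\frac12\ln(2^n/L(\eta))-\ln2$. This proves (9).

Let $a=n2^n\epsilon^2$. If $\eta$ is feasible and $u=n\eta^2$, then (9) gives $1+a\le1+4ue^{u/2}\le e^{5u}$. Hence $\eta^2\ge\ln(1+a)/(5n)$.

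Conversely, let $\eta=5\sqrt{\ln(1+a)/n}$. If $\eta\ge3$, then $\tau^2\ge\ln2$, so $\epsilon\le2^{-n/4}$ and (9) give $\epsilon^2L(\eta)\le e^2\le\eta^2$. If $\eta<3$, then $\tau\ge0.3\eta$, so $n\tau^2/2\ge\ln(1+a)$ and $\epsilon^2L(\eta)\le e^2a/(n(1+a))\le\eta^2$. In both cases $\eta$ is feasible. □
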